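# Near-Single-Factorization Preconditioners for Interior Point Methods via a Trace-Norm Bound on the Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much factorization work an interior point method for convex quadratic programming needs in order to keep all of its linear systems well preconditioned. We consider the reduced matrix of Karim and Solomonik, the sum of a changing diagonal matrix of order $m$ and a fixed matrix of rank $r$. After their diagonal preconditioning, its inverse is a block of an orthogonal projector. We prove that the total variation of this projector along the entire central path, measured in the trace norm, is at most $2\pi r$ on average over the strictly feasible orientations of the inequality constraints. The bound holds for all data and is sharp up to a factor of four. We then construct a multilevel preconditioner with condition number at most two, whose maintenance cost is governed by this variation. On average, $N_I$ iterations near the central path cost $\tilde O(mr^2+N_Imr)$ operations. Up to logarithmic factors, this is one factorization plus one solve per iteration, at any target accuracy.

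## 1. Introduction

We consider interior point methods (IPMs) for the convex quadratic program (QP)

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax=b,\quad Cx\ge d, \tag{1.1}
$$

with $m_1$ equality constraints and $m$ inequality constraints. We assume that $H$ is positive semidefinite and that $F=\left[\begin{smallmatrix}-H&A^T\\A&0\end{smallmatrix}\right]$ is nonsingular.

Karim and Solomonik [14] factorize $F$ once. At iteration $k$ they apply the conjugate gradient method (CG) to

$$
K_F^{(k)}=D^{(k)}-\begin{bmatrix}C&0\end{bmatrix}F^{-1}\begin{bmatrix}C^T\\0\end{bmatrix}, \tag{1.2}
$$

where $D^{(k)}$ is the diagonal matrix of ratios of slacks to multipliers. The second term is fixed, and we denote its rank by $r\le\min(m,n-m_1)$. Their preconditioners $P_L=D^{(k)}$ and, for definite $H$, $P_H=D^{(k)}+CH^{-1}C^T$ bound the CG iteration count by $n-m_1+1$ and $m_1+1$, respectively.

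When $m_1\approx n/2$, both bounds are of order $n$, and that many dense matrix-vector products cost as much as a new factorization. This suggests a question. *Can the work of a single factorization keep the condition number bounded throughout the whole run?* The apparent obstacle is that $D^{(k)}$ never settles. Its entries tend to zero or infinity, so methods that update a factorization when entries change pay again for each digit of accuracy.

In this work we show that the answer is yes on average, up to logarithmic factors. The data may be arbitrary, and only the directions of the inequalities are averaged over. There are two parts.

1. The inverse of $P_L^{-1/2}K_FP_L^{-1/2}$ is a block of an orthogonal projector. As the barrier parameter runs from $\infty$ to $0$, this projector travels an average distance of at most $2\pi r$ in the trace norm (Theorem 4.4).
2. A preconditioner $P_M$ with $\kappa(P_M^{-1}K_F)\le2$ can be maintained at a cost of $\tilde O(mr)$ per iteration and per unit of this distance (Theorem 6.3). This part involves no averaging over problems, and every entry of $D^{(k)}$ may change by a constant factor at every iteration.

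Table 1 compares the resulting cost to that of earlier methods.

| Method | Total cost of the linear algebra | Steps allowed |
|---|---|---|
| Direct solve | $O(N_Im^3)$ | any |
| CG with $P_L$ or $P_H$, by the bounds in [14] | $O(N_Im^3)$ | any |
| Partial updating [15, 18] | $O(m^3\log(1/\epsilon))$ | short |
| Inverse maintenance, fast matrix multiplication [16] | $\tilde O(m^\omega+N_Im^2)$ | short |
| $P_M$, worst case | $\tilde O(m^3\log(1/\epsilon)+N_Im^2)$ | long |
| $P_M$, on average | $\tilde O(m^3+N_Im^2)$ | long |

*Table 1. Costs for dense problems with $n$, $m_1$ and $r$ of order $m$. Here $N_I$ is the number of IPM iterations, $\epsilon$ is the factor by which the duality measure is reduced, and $\omega$ is the matrix multiplication exponent. A short step changes $\log D$ by $O(1)$ in the Euclidean norm (weighted by leverage scores in [16]). A long step changes it by $O(1)$ in the maximum norm. The last two rows assume iterates near the central path.*

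## 2. Background on interior point methods

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_*$ for the trace norm. The orthogonal projector onto a subspace $\mathcal W$ is $Q_{\mathcal W}$, and

$$\operatorname{dist}(\mathcal W,\mathcal W')=\|Q_{\mathcal W}-Q_{\mathcal W'}\|_*.$$

For positive diagonal matrices, $D\approx_\theta D'$ means $\theta^{-1}D\preceq D'\preceq\theta D$. Costs are counted in exact real arithmetic.

### 2.1. The reduced system

Let $x_0$ minimize the objective subject to $Ax=b$, and let $Z$ be a basis matrix of $\ker A$ with $Z^THZ=I$. The leading block of $F^{-1}$ is $-ZZ^T$. After rotating $Z$, we have $CZ=[G\ \ 0]$, where $G\in\mathbb R^{m\times r}$ has full column rank. Hence

$$K_F=D+GG^T.$$

We assume that $r\ge1$ and that $G$ has been computed in the setup phase.

Substituting for $x$ and dropping the unconstrained variables turns (1.1) into

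$$
\min_{y\in\mathbb R^r}\tfrac12\|y\|^2\quad\text{subject to}\quad s_i(y):=q_i+g_i^Ty\ge0,\quad i=1,\dots,m,
$$

where $q=Cx_0-d$ and $g_i^T$ is the $i$th row of $G$. Define

$$
\mathcal W(D)=\operatorname{range}\begin{bmatrix}D^{-1/2}G\\-I\end{bmatrix},
\qquad\text{so that}\qquad
\mathcal W(D)^\perp=\operatorname{range}\begin{bmatrix}D^{1/2}\\G^T\end{bmatrix}.
$$

The Gram matrix of the second basis is $K_F$. If $[\,\cdot\,]_{11}$ denotes the leading $m\times m$ block, then

$$
[I-Q_{\mathcal W(D)}]_{11}=D^{1/2}K_F^{-1}D^{1/2}=\bigl(P_L^{-1/2}K_FP_L^{-1/2}\bigr)^{-1}. \tag{2.1}
$$

### 2.2. Orientations and central paths

An *orientation* $\sigma\in\{\pm1\}^m$ replaces the $i$th inequality by $\sigma_is_i\ge0$, and so replaces $G$ by $\operatorname{diag}(\sigma)G$. Let $\Sigma$ be the set of strictly feasible orientations, and assume $N=|\Sigma|\ge1$. Averaging over $\Sigma$ is the sign-invariant model of [1, 9].

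For $\sigma\in\Sigma$ and $\mu>0$, the central point minimizes $\frac12\|y\|^2-\mu\sum_i\log(\sigma_is_i(y))$. It is the unique solution with sign pattern $\sigma$ of

$$
y=\mu\sum_{i=1}^m\frac{g_i}{s_i(y)}. \tag{2.2}
$$

At this point $D$ equals $D(\mu)=\operatorname{diag}(s_i^2/\mu)$. With $t=\sqrt\mu$, the subspace $\mathcal W(D(\mu))$ of the oriented problem is the range of

$$
B=\begin{bmatrix}\operatorname{diag}(t/s_i)\,G\\-I\end{bmatrix}. \tag{2.3}
$$

Let $Q_\sigma(\mu)$ be its orthogonal projector, and define the *variation*

$$\mathcal V_\sigma=\int_0^\infty\|Q_\sigma'(\mu)\|_*\,d\mu .$$

The following standard estimate connects the iterates of a path-following method to the central path.

**Lemma 2.1.** *If a strictly feasible primal-dual point has slacks $s$ and multipliers $\nu$ with $\sum_i(s_i\nu_i/\mu-1)^2\le1/16$, then $\operatorname{diag}(s_i/\nu_i)\approx_2D(\mu)$.*

*Proof.* Put $a_i=s_i/s_i(\mu)$ and $b_i=\nu_i/\nu_i(\mu)$. Feasibility gives
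$$\mu\sum_i(a_i-1)(b_i-1)=(x-x(\mu))^TH(x-x(\mu))\ge0.$$
Therefore
$$\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\le\sum_i(\sqrt{a_ib_i}-1)^2\le1/16.$$
Since $a_ib_i\ge3/4$, we obtain $\sqrt{a_i/b_i}+\sqrt{b_i/a_i}<2.1<\sqrt2+1/\sqrt2$. ∎

## 3. Prior approaches

### 3.1. Reuse of factorizations

Karmarkar [15] updated a factorization only in those diagonal entries that had changed by a constant factor, and Monteiro and Adler [18] did so for QP. Lee and Sidford [16] combined such updates with leverage score sampling and fast matrix multiplication; see also [6, 8]. Practical schemes include low-rank corrections of constraint preconditioners [5] and infrequent updates under proximal regularization [7].

The complexity bounds in this line of work depend on the movement of the diagonal, which is unbounded along the central path. For short steps, the methods based on fast matrix multiplication remain asymptotically faster than ours. For long steps, their guarantees require subdividing each step or solving afresh.

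Our construction borrows leverage score estimation from [19], and resampling and noise masking from [16]. It chooses initial row subsets by the method of [4]. Its recursion resembles the primal-dual recursive preconditioning that Dereziński and Sidford [11] use for a single linear system.

### 3.2. Geometry of the central path

The closest result to Theorem 4.4 is that of Dedieu, Malajovich and Shub [9]. They bound the average total curvature of the central path of a linear program by $2\pi$ times the dimension; see [10] for refinements. Their bound concerns one unit tangent vector, whereas ours concerns all principal rotations of an $r$-dimensional subspace together. Iteration bounds independent of the accuracy appear in [3, 22]. They do not bound the factorization work by that of a few factorizations.

The proof in [9] uses Crofton's formula. Applied to a curve of subspaces, that formula controls the Frobenius length, and passing to the trace norm would give $O(r^{3/2})$. We use a subharmonic function that detects the trace norm directly. Bounding a length by such a function is in the spirit of Duval's proof [12] of the reverse isoperimetric inequality of Groman and Solomon [13]. The reality argument in Lemma 4.1 goes back to Varchenko [21].

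## 4. Variation of the preconditioned matrix

Equation (2.2) does not involve $\sigma$, so all $N$ central paths lie on one algebraic curve. We first give two lemmas on this curve and a third that converts information about poles into a bound on length.

**Lemma 4.1.** *For real $t\ne0$, equation (2.2) with $\mu=t^2$ has exactly $N$ complex solutions. All of them are real and nonsingular.*

*Proof.* Let $w=\operatorname{Im}y$. Taking imaginary parts and multiplying by $w^T$ gives $\|w\|^2=-t^2\sum_i(g_i^Tw)^2/|s_i|^2$, so $w=0$. There is one real solution for each $\sigma\in\Sigma$. The Jacobian $I+t^2\sum_ig_ig_i^T/s_i^2$ is positive definite there. ∎

Consider the set of complex solutions $(y,t)$ with $t\neq0$, and keep the irreducible components that contain a point with real $t$. By Lemma 4.1 these are curves. Let $X$ be the compact Riemann surface, possibly disconnected, obtained by completing and normalizing them.

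The functions $t$, $y$, $s_i$ and $B$ are meromorphic on $X$, and $t$ has degree $N$. Over $\mathbb R\setminus\{0\}$ lie $2N$ disjoint *real arcs*, on which $t$ is a local coordinate. Neither $s_i$ nor $\det(B^TB)$ vanishes on these arcs, so neither vanishes identically on a component.

**Lemma 4.2.** *At every $p\in X$, the entries of $B$ have poles of order at most $|\operatorname{ord}_pt|$.*

*Proof.* Let $z$ be a local coordinate vanishing at $p$, and let $T=\{i:s_i(p)=0\}$. If $T$ is empty, then $t/s_i=O(|t|)$ for all $i$, as required.

Otherwise, since the image of an affine map is closed, there is a fixed $y^0$ with $s_i(y^0)=0$ for $i\in T$. By (2.2),
$$
(y-y^0)^*y=t^2\Bigl(\sum_i\frac{\overline{s_i}}{s_i}-\sum_{i\notin T}\frac{\overline{s_i(y^0)}}{s_i}\Bigr)=O(|t|^2).
$$
Hence $\|y\|=O(1+|t|)$ near $p$.

Let $T'\subseteq T$ consist of the indices for which $s_i$ has the largest order of vanishing, say $\alpha$. Put $w=G_{T'}^+s_{T'}$, where the subscript selects rows. Then $w=O(|z|^\alpha)$. Also $G_{T'}w=s_{T'}$, because $s_{T'}=G_{T'}(y-y^0)$. For $i\notin T'$ we have $g_i^Tw/s_i\to0$. Multiplying (2.2) by $w^T$ gives
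$$w^Ty=t^2\bigl(|T'|+o(1)\bigr).$$
Thus $|t|^2=O(|z|^\alpha(1+|t|))$. It follows that $t/s_i=O(|t||z|^{-\alpha})=O(1+|t|^{-1})$ for every $i$. ∎

**Lemma 4.3.** *Let $Q=B(B^TB)^{-1}B^T$. The sum of $\int\|dQ/dt\|_*\,dt$ over the real arcs is at most $4\pi rN$.*

*Proof.* Put $J=2Q-I$. Let $\wedge J$ be the direct sum of all exterior powers of $J$, including the zeroth, so that its entries are the minors of $J$. In terms of the singular values $\varsigma_j$ of $J$, define
$$\phi=\log\|\wedge J\|=\sum_j\max(0,\log\varsigma_j).$$

*Poles.* If $U$ and $V$ select equally many coordinates, then
$$
\det(B^TB)\det(U^TJV)=\det\begin{bmatrix}B^TB&B^TV\\-2U^TB&-U^TV\end{bmatrix}.
$$
This is a polynomial in the entries of $B$. It is homogeneous of degree $2r$, since scaling $B$ does not change $J$. By Lemma 4.2, the pole order $o_p\ge0$ of $\wedge J$ at $p$ satisfies
$$o_p\le2r|\operatorname{ord}_pt|+\operatorname{ord}_p\det(B^TB).$$
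The orders of a meromorphic function sum to zero, and $\sum_p|\operatorname{ord}_pt|=2N$. Hence $\sum_po_p\le4rN$.

*Total mass.* The logarithm of the norm of a holomorphic matrix function is subharmonic. Applying this to $z^{o_p}(\wedge J)$ near each $p$ shows that
$$\mathfrak m=\Delta\phi+2\pi\sum_po_p\delta_p$$
is a nonnegative measure on $X$. Testing against the constant function gives $\mathfrak m(X)\le8\pi rN$.

*Mass on the arcs.* On a real arc, $J$ is real symmetric and $J^2=I$. Thus $JJ'$ is real skew-symmetric, where the prime denotes $d/dt$. The Hermitian matrix $\mathrm iJJ'$ has a spectrum symmetric about zero and trace norm $2\|Q'\|_*$. For real $u$ and $\eta$,
$$J(u+\mathrm i\eta)^*J(u+\mathrm i\eta)=I+2\mathrm i\eta\,J(u)J'(u)+O(\eta^2).$$
Consequently, uniformly on compact subarcs,
$$\phi(u+\mathrm i\eta)=|\eta|\,\|Q'(u)\|_*+O(\eta^2).$$

Test $\mathfrak m$ against $\chi(u)\psi(\eta/\varepsilon)$, where $\chi$ and $\psi$ are smooth, compactly supported, take values in $[0,1]$, and $\psi(0)=1$. Since $\int|\eta|\psi''(\eta)\,d\eta=2$, the result tends to $2\int\chi\|Q'\|_*\,du$ as $\varepsilon\to0$. For small $\varepsilon$, the supports on different arcs are disjoint. Letting $\chi$ increase to one on each arc gives
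$$2\sum_{\text{arcs}}\int\|Q'\|_*\,dt\le\mathfrak m(X)\le 8\pi rN.\qquad∎$$

**Theorem 4.4.** *For every QP (1.1) with at least one strictly feasible orientation,*
$$\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\mathcal V_\sigma\le2\pi r.$$
*The same bound holds for the average trace-norm variation of $(P_L^{-1/2}K_FP_L^{-1/2})^{-1}$. For every $r$ there is a QP with $\mathcal V_\sigma=\pi r/2$ for all $\sigma$.*

*Proof.* Replacing $t$ by $-t$ multiplies $B$ on the left by $\operatorname{diag}(-I,I)$. The two real arcs belonging to $\sigma$ therefore both have length $\mathcal V_\sigma$, and Lemma 4.3 gives the bound. The second statement follows from (2.1), since taking a block does not increase the trace norm.

For the last statement, take $G=I_r$ and $q_i=1$. Then $s_i(s_i-1)=t^2$. As $t$ decreases from $\infty$ to $0$, the ratio $|t/s_i|$ moves monotonically from $1$ to $0$ or to $\infty$. The range of $B$ is a sum of $r$ lines in mutually orthogonal planes. Each line turns through $\pi/4$ and contributes $\pi/2$. ∎

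By conditioning on the data up to signs, the expected variation is at most $2\pi\min(m,n-m_1)$ under any distribution that is invariant under reversing inequalities, conditioned on strict feasibility.

**Remark 4.5 (a single orientation).** Let $e$ be the vector of ones and $u_i=\mu s_i'/s_i$. Differentiating (2.2) gives $u=[Q_\sigma]_{11}e$. Put $M=\operatorname{diag}(e/2-u,\,0)$, so that $\|M\|_F\le\sqrt m/2$. Then $\mu Q_\sigma'=(I-Q_\sigma)MQ_\sigma+Q_\sigma M(I-Q_\sigma)$, and hence
$$\mu\|Q_\sigma'(\mu)\|_*\le\sqrt{mr}. \tag{4.1}$$

No polynomial bound on $\mathcal V_\sigma$ holds for every orientation. The linear programs of [2] have $O(r)$ constraints, and the mean slope of one $\log s_i$ against $\log\mu$ alternates between values near $0$ and near $1$ on $2^{\Omega(r)}$ intervals. This persists when a sufficiently small multiple of $\|x\|^2$ is added to the objective. Since the variation of $u_i$ is at most $\sqrt m\,\mathcal V_\sigma$, these QPs have $\mathcal V_\sigma=2^{\Omega(r)}$.

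## 5. Our approach: a multilevel preconditioner

An approximation of (2.1) with constant additive error need not be a good preconditioner, because that matrix can have arbitrarily small eigenvalues. We therefore maintain an exact oblique projector onto $\mathcal W(D)$. It is determined by nested index sets and the current $D$, so rescaling alone requires no refactorization.

### 5.1. Oblique projectors

For $\gamma\ge1$, call $\Omega$ a *$\gamma$-projector* for $\mathcal W$ if, relative to $\mathcal W\oplus\mathcal W^\perp$,
$$\Omega=\begin{bmatrix}I&T\\0&0\end{bmatrix},\qquad1+\|T\|^2\le\gamma^2.$$
Equivalently, $\Omega$ is idempotent with range $\mathcal W$, and $\|\Omega\|\le\gamma$ or $\|I-\Omega\|\le\gamma$. In this case $I-\Omega^T$ is a $\gamma$-projector for $\mathcal W^\perp$. An *application* of $\Omega$ is a product of $\Omega$ or $\Omega^T$ with a vector.

**Lemma 5.1.** *Let $\Omega$ be a $\gamma$-projector for $\mathcal W$.*

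1. *For $0<\eta\le1$, there is a projector $\Omega'$ onto $\mathcal W$ with $\|\Omega'-Q_{\mathcal W}\|\le\eta$. One application of it takes $O(\gamma\log(2\gamma/\eta))$ applications of $\Omega$.*
2. *If $U_1$ is an orthonormal basis of $\operatorname{range}((I-\Omega)U)$, then $I-(I-U_1U_1^T)(I-\Omega)$ is a $\gamma$-projector for $\mathcal W+\operatorname{range}U$.*

*Proof.* For (1), take a Chebyshev polynomial $f$ of the stated degree with $f(0)=1$ and $|f|\le\eta/\gamma$ on $[1,\gamma^2]$. Then $\Omega'=I-f(\Omega\Omega^T)(I-\Omega)$ has the block form above, with $T$ replaced by $f(I+TT^T)T$.

The matrix in (2) maps into $\mathcal W+\operatorname{range}U_1=\mathcal W+\operatorname{range}U$ and fixes this subspace pointwise. Its difference from $I$ has norm at most $\|I-\Omega\|$. ∎

**Lemma 5.2.** *If $\|R\|\le1$ and $\|x\|\le\gamma\|Rx\|$ for all $x\in\mathcal W\cup\mathcal W'$, then $\operatorname{dist}(R\mathcal W,R\mathcal W')\le\gamma\operatorname{dist}(\mathcal W,\mathcal W')$.*

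*Proof.* Let $Q,Q',\hat Q,\hat Q'$ be the orthogonal projectors onto $\mathcal W,\mathcal W',R\mathcal W,R\mathcal W'$. In $Q-Q'=Q(I-Q')-(I-Q)Q'$, the two terms have orthogonal column spaces and orthogonal row spaces. Hence
$$\|Q-Q'\|_*=\|(I-Q')Q\|_*+\|(I-Q)Q'\|_*,$$
and likewise for $\hat Q,\hat Q'$. We can write $\hat Q=RQY$ with $\|Y\|\le\gamma$. Since $(I-\hat Q')RQ'=0$,
$$(I-\hat Q')\hat Q=(I-\hat Q')R(I-Q')QY.$$
Take trace norms and add the inequality with the roles reversed. ∎

### 5.2. The preconditioner

Fix a constant $\theta\ge2$, a bound $N_I$ on the number of iterations, and a failure probability $p\in(0,1)$. With a sufficiently large constant $c_\theta$, set
$$
L=\lceil c_\theta\log(2mN_I/p)\rceil,\qquad\beta=L^7,\qquad\rho=\frac1{8L^2\beta^3},\qquad\Gamma=\sqrt{2/\rho}=4L\beta^{3/2}.
$$
The notation $\tilde O$ hides a fixed power of $L$.

Let $a\ge0$ be the least integer with $m+r\le r\beta^{2a+1}$. Level $\ell$ has a dimension bound $r_\ell$, a size $n_\ell$ and a budget $h_\ell$:

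| | $r_\ell$ | $n_\ell$ | $h_\ell$ |
|---|---|---|---|
| $\ell<a$ | $r$ | $r\beta^{2(a-\ell)+1}$ | $\beta r$ |
| $\ell\ge a$ | $r\beta^{a-\ell}$ | $\beta r_\ell$ | $r_\ell/\beta$ |

The last level $\ell_*=O(\log 2m)$ is the first with $r_\ell\le\beta^2$. The budgets are nonincreasing, $h_\ell\ge\beta$ for $\ell<\ell_*$, and
$$n_\ell r_\ell=\beta^{-2\ell}n_0r,\qquad n_0=\tilde O(m). \tag{5.1}$$
Each level is thus cheaper than its predecessor by a factor of $\beta^2$. It will be applied and updated only about $\Gamma\ll\beta^2$ times as often.

A *chain* is a sequence of sets $\{1,\dots,m+r\}=E_0\supseteq E_1\supseteq\dots\supseteq E_{\ell_*}$. Let $R_\ell$ be the coordinate projector onto $\mathbb R^{E_\ell}\subseteq\mathbb R^{m+r}$. Define $\mathcal W_0=\mathcal W(D)$ and
$$
\mathcal W_{\ell+1}=\begin{cases}R_{\ell+1}\mathcal W_\ell,&\ell<a,\\ \mathbb R^{E_{\ell+1}}\cap(R_{\ell+1}\mathcal W_\ell)^\perp,&\ell\ge a.\end{cases}
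$$
The chain is *valid* for $D$ if, at every level,
$$|E_\ell|\le2n_\ell,\qquad\dim\mathcal W_\ell\le r_\ell, \tag{5.2}$$
and if, for $\ell<\ell_*$,
$$\|x\|\le\Gamma\|R_{\ell+1}x\|\quad\text{for all }x\in\mathcal W_\ell. \tag{5.3}$$

Let $\mathcal L_\ell$ be the subspace $\mathcal W_\ell$ obtained with $D=I$. Then $\mathcal W_\ell=\Lambda_\ell\mathcal L_\ell$, where $\Lambda_\ell$ is $\operatorname{diag}(D^{-1/2},I)$ or its inverse. In particular, replacing $D$ by $D'\approx_\theta D$ preserves (5.3) with $\theta\Gamma$ in place of $\Gamma$.

We store $\Pi_\ell=Q_{\mathcal L_\ell}$ and $Y_\ell=(R_{\ell+1}\Pi_\ell)^+$, which do not depend on $D$. By (5.3), $Y_\ell R_{\ell+1}x=x$ for $x\in\mathcal L_\ell$. For $\ell\ge a$, both are stored explicitly. For $\ell<a$, put $B_\ell=R_\ell\left[\begin{smallmatrix}G\\-I\end{smallmatrix}\right]$. We then use the forms $\Pi_\ell=B_\ell B_\ell^+$ and $Y_\ell=B_\ell B_{\ell+1}^+$, storing the inverse Gram matrices. In both cases a product with a vector costs $O(\beta n_\ell r_\ell)$.

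**Lemma 5.3.** *Suppose the chain is valid for $D$, and $D'\approx_\theta D$. For each $\ell$, a $2$-projector for the subspace $\mathcal W_\ell$ belonging to $D'$ can be applied in $\tilde O(n_\ell r_\ell)$ operations.*

*Proof.* At level $\ell_*$, compute the orthogonal projector directly. This is within the bound because $r_{\ell_*}\le\beta^2$.

A $2$-projector at level $\ell+1$ gives, after complementing if necessary, a $2$-projector $\Omega$ for $R_{\ell+1}\mathcal W_\ell$. Then $\Lambda_\ell Y_\ell\Lambda_\ell^{-1}\Omega R_{\ell+1}$ is a $2\theta\Gamma$-projector for $\mathcal W_\ell$. Lemma 5.1(1) with $\eta=1$ turns it into a $2$-projector, using $O(\theta\Gamma\log(\theta\Gamma))\le\beta^2$ applications. The costs therefore satisfy
$$t_\ell\le\beta^2\bigl(t_{\ell+1}+O(\beta n_\ell r_\ell)\bigr).$$
By (5.1), the ratio $t_\ell/(n_\ell r_\ell)$ increases by only $O(\beta^3)$ per level. ∎

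Refine the projector at level $0$ to a projector $\Omega$ with $\|\Omega-Q_{\mathcal W(D)}\|\le\eta$, and define
$$P_M^{-1}=D^{-1/2}\bigl[(I-\Omega)^T(I-\Omega)\bigr]_{11}D^{-1/2}.$$
The same formula yields $P_L^{-1}$ if $\Omega$ is instead the projector along the first $m$ coordinates. The block form of $\Omega$ gives
$$I-Q_{\mathcal W(D)}\preceq(I-\Omega)^T(I-\Omega)\preceq(1+\eta^2)(I-Q_{\mathcal W(D)}). \tag{5.4}$$
Taking $\eta=1$ and using (2.1), we obtain the following.

**Corollary 5.4.** *For a valid chain, $P_M^{-1}$ can be applied in $\tilde O(mr)$ operations, and the eigenvalues of $P_M^{-1}K_F$ lie in $[1,2]$.*

### 5.3. Updating the chain

At each IPM iteration we process the levels $\ell=0,\dots,\ell_*-1$ in order. Level $\ell$ receives the current $E_\ell$ and $\mathcal W_\ell$ and chooses $E_{\ell+1}$. It works in *phases*.

**Beginning a phase.** Draw independent uniform numbers $\xi_j\in[0,1]$, one per index as needed, and choose a *core* $S\subseteq E_\ell$. These stay fixed throughout the phase. For $\ell<a$, the core is empty.

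For $\ell\ge a$, we use the following result [4, Theorem 3.1]. If $U\in\mathbb R^{n'\times d'}$ has orthonormal columns and $d'\le k'\le n'$, then in $O(n'^3)$ operations one can find a set $S$ of $k'$ rows with
$$\operatorname{tr}(U_S^TU_S)^{-1}\le\frac{n'-d'+1}{k'-d'+1}\,d'.$$
We apply it to an orthonormal basis $U$ of $\mathcal W_\ell$, with $k'=\min(|E_\ell|,\dim\mathcal W_\ell+\lfloor h_\ell/4\rfloor)$. If $\mathcal W_\ell=0$, we take $S=\emptyset$.

**Selecting indices.** Let $\Theta$ be diagonal, with entries $1$ on $S$ and $\sqrt\rho$ elsewhere. At each iteration, draw a fresh standard Gaussian matrix $\Xi\in\mathbb R^{E_\ell\times L}$, and put
$$
\tau_j=\|Q_{\Theta\mathcal W_\ell}e_j\|^2,\qquad\tilde\tau_j=\frac3{2L}\|\Xi^TQ_{\Theta\mathcal W_\ell}e_j\|^2.
$$
An index $j\in E_\ell\setminus S$ is *selected* if $\xi_j\le\rho+L\tilde\tau_j$. The set $E_{\ell+1}$ consists of $S$ and all indices selected so far in the phase. The addition of an index after the first iteration of a phase is an *insertion*.

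**Ending a phase.** Level $\ell$ begins a new phase in three cases:

- at iteration $1$;
- whenever level $\ell-1$ begins one;
- whenever continuing would bring the number of insertions into $E_1,\dots,E_{\ell+1}$, counted after the first iteration of its current phase, above $h_\ell/2$.

At the beginning of a phase, provided (5.2) holds at level $\ell$,
$$\sum_{j\notin S}\tau_j\le h_\ell/L^2. \tag{5.5}$$
For $\ell<a$, the sum is at most $r=h_\ell/\beta$. For $\ell\ge a$ and $S\ne E_\ell$, we have $U^T\Theta^2U\succeq U_S^TU_S$, so the sum is at most
$$\rho\operatorname{tr}(U_S^TU_S)^{-1}\le8\rho n_\ell r_\ell/h_\ell=h_\ell/L^2.$$

## 6. Cost analysis

Fix positive diagonal matrices $D^{(k)}$ and $\bar D^{(k)}$, for $k\le N_I$, with
$$D^{(k)}\approx_\theta D^{(k-1)},\qquad D^{(k)}\approx_\theta\bar D^{(k)}. \tag{6.1}$$
The algorithm receives the $D^{(k)}$ one at a time and never sees the comparison matrices $\bar D^{(k)}$. We first analyze the rule with exact $\tilde\tau_j$, and then its implementation.

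### 6.1. Validity and length of phases

Let $\bar{\mathcal W}_\ell^{(k)}$ be the subspace determined by $\bar D^{(k)}$ and the chain at iteration $k$. Let $\delta_\ell^{(k)}$ be the number of insertions into $E_1,\dots,E_\ell$ at that iteration. Set $v_\ell^{(k)}=h_\ell$ if $k=1$ or if level $\ell-1$ begins a phase at iteration $k$. Otherwise set
$$v_\ell^{(k)}=\delta_\ell^{(k)}+\operatorname{dist}\bigl(\bar{\mathcal W}_\ell^{(k-1)},\bar{\mathcal W}_\ell^{(k)}\bigr).$$
Finally, put $V_\ell=\sum_kv_\ell^{(k)}$.

**Lemma 6.1.** *With probability at least $1-p/2$, the chain is valid after every iteration, and each level $\ell<\ell_*$ has at most $L^2\Gamma V_\ell/h_\ell$ phases.*

*Proof.* We use induction on $\ell$. Assign separate random numbers to each possible starting iteration $k_0$. Consider the phase that would start at $k_0$, continued without regard to its budget until level $\ell-1$ begins a new phase. Every actual phase is an initial segment of one of these.

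The inputs to level $\ell$ and the numbers $v_\ell^{(k)}$ depend only on the random choices at earlier levels. We condition on those choices and on the matrices $\Xi$, leaving only the $\xi_j$ random. There are $\operatorname{poly}(m,N_I)$ events below, each failing with probability at most $\operatorname{poly}(m)e^{-\Omega(L)}$. A union bound covers them when $c_\theta$ is large. In particular, chi-square concentration gives $\tau_j\le\tilde\tau_j\le2\tau_j$ throughout.

*Inequality (5.3).* Put $\pi_j=\min(1,\rho+L\tilde\tau_j)$ off $S$ and $\pi_j=1$ on $S$. Let $u_j^T$ be the rows of an orthonormal basis of $\Theta\mathcal W_\ell$. The independent matrices $\mathbf 1[\xi_j\le\pi_j]\,u_ju_j^T/\pi_j$ have expectations summing to $I$. Each has norm at most $1/L$, or is deterministic and can be split into such pieces.

By the matrix Chernoff bound [20], their sum is at least $I/2$, except with probability at most $r_\ell e^{-L/8}$. Since $\pi_j\ge\rho$, every $x\in\mathcal W_\ell$ then satisfies
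$$
\frac\rho2\|x\|^2\le\frac12\|\Theta x\|^2\le\sum_{j\in S}x_j^2+\sum_{j\notin S,\ \xi_j\le\pi_j}\frac\rho{\pi_j}x_j^2\le\|R_{\ell+1}x\|^2.
$$

*Inequalities (5.2) at level $\ell+1$.* By (5.5) and $h_\ell\le n_\ell/\beta^2$, the expected number of indices selected at iteration $k_0$ is at most
$$2\rho n_\ell+2h_\ell/L\le n_\ell/(8\beta^2).$$
By the scalar Chernoff bound, their number is at most $n_\ell/(4\beta^2)$. For $\ell<a$, this gives $|E_{\ell+1}|\le n_{\ell+1}/4+h_\ell/2\le n_{\ell+1}$ throughout the actual phase, and the dimension remains $r$.

For $\ell\ge a$, (5.3) gives $\dim\mathcal W_{\ell+1}=|E_{\ell+1}|-\dim\mathcal W_\ell$. This is at most $h_\ell/2$ at iteration $k_0$. Unrolling the identity down to $\dim\mathcal W_a=r$ shows that each insertion changes it by at most one. It therefore stays at most $h_\ell=r_{\ell+1}$, and $|E_{\ell+1}|\le r_\ell+r_{\ell+1}\le2n_{\ell+1}$.

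*Length of a phase.* Suppose that
$$\sum_{k_0<k\le k_1}v_\ell^{(k)}\le\frac{h_\ell}{L^2\Gamma}. \tag{6.2}$$
Then no earlier level begins a phase in this interval. Let $\bar\tau_j^{(k)}$ be the diagonal entries of the orthogonal projector onto $\Theta\bar{\mathcal W}_\ell^{(k)}$. By (6.1), they are within a factor $\theta^2$ of the $\tau_j^{(k)}$. The trace norm bounds the sum of the absolute diagonal entries, so Lemma 5.2 with $R=\Theta$ gives
$$\sum_j|\bar\tau_j^{(k)}-\bar\tau_j^{(k-1)}|\le\Gamma v_\ell^{(k)}.$$
Together with (5.5), this yields
$$\sum_{j\notin S}\ \max_{k_0\le k\le k_1}\tilde\tau_j^{(k)}\le2\theta^2(\theta^2+1)\frac{h_\ell}{L^2}\le\frac{h_\ell}{8L}.$$

An index that lies in $E_\ell$ at iteration $k_0$ can be inserted into $E_{\ell+1}$ only if $\rho<\xi_j\le\rho+L\max_k\tilde\tau_j^{(k)}$. The number of such indices has mean at most $h_\ell/8$, and so is at most $h_\ell/4$ by the Chernoff bound.

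By (6.2), there are at most $h_\ell/8$ insertions into $E_1,\dots,E_\ell$. These make at most $h_\ell/8$ further indices available to $E_{\ell+1}$. The total is at most $h_\ell/2$, so the phase continues through $k_1$.

Thus, whenever a phase begins, the sum of $v_\ell^{(k)}$ since the previous beginning exceeds $h_\ell/(L^2\Gamma)$. The first phase is accounted for by $v_\ell^{(1)}=h_\ell$. This bounds the number of phases. ∎

### 6.2. Cost of an iteration

Beginning a phase at level $\ell$ costs $\tilde O(n_\ell r_\ell^2)$ by dense factorizations. This includes computing the $\tilde\tau_j$, $Y_\ell$ and $\Pi_{\ell+1}$. The next lemma covers the other work.

**Lemma 6.2.** *Apart from beginning phases, level $\ell$ can be implemented in $\tilde O(n_\ell r_\ell)$ operations per iteration and per insertion into $E_1,\dots,E_{\ell+1}$. As long as the chain is valid, the implementation makes the same selections as the exact rule, except with total probability $p/2$.*

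*Proof.* Call a change of a subspace *elementary* if its orthogonal projector changes by $\pm uu^T$ for a unit vector $u$.

*Stored matrices.* For $\ell<a$, inserting $j$ into $E_{\ell+1}$ requires one Sherman–Morrison update. It changes $\mathcal L_{\ell+1}$ by two elementary changes: adding $e_j$, and then passing to a hyperplane. Insertions into earlier sets leave $\mathcal L_{\ell+1}$ unchanged.

For $\ell\ge a$, we have $\mathcal L_{\ell+1}=\mathbb R^{E_{\ell+1}}\cap\mathcal L_\ell^\perp$. An elementary change of $\mathcal L_\ell$, or an insertion into $E_{\ell+1}$, therefore causes at most one elementary change of $\mathcal L_{\ell+1}$. Either event changes $R_{\ell+1}\Pi_\ell$ by a matrix of rank at most one.

Meyer's formulas [17] express the change of a pseudoinverse under any rank-one modification as a matrix of bounded rank, using $O(1)$ matrix-vector products. They update $Y_\ell$ and $\Pi_{\ell+1}=R_{\ell+1}-R_{\ell+1}\Pi_\ell Y_\ell$ in $O(n_\ell^2)$ operations.

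*The numbers $\tilde\tau_j$.* Write $\delta=\delta_\ell^{(k)}$. We may assume $\delta\le h_\ell/2=\tilde O(r_\ell)$, since otherwise a phase begins. The subspace $\mathcal L_\ell$ has undergone at most $2\delta$ elementary changes. Collect their vectors in $U$. Then
$$\mathcal M:=\mathcal L_\ell^{\rm old}+\operatorname{range}U=\mathcal L_\ell^{\rm new}+\operatorname{range}U.$$
With the current scaling $\Lambda=\Lambda_\ell$,
$$
\Lambda\mathcal M=\Lambda\mathcal L_\ell^{\rm old}+\operatorname{range}(\Lambda U),\qquad
\mathcal W_\ell^\perp=(\Lambda\mathcal M)^\perp+\operatorname{range}\bigl(\Lambda^{-1}(I-\Pi_\ell^{\rm new})U\bigr).
$$

We keep the previous chain until the iteration is complete. By Lemma 5.3, it supplies a $2$-projector for $\Lambda\mathcal L_\ell^{\rm old}$, which we extend by zero to new coordinates. Two uses of Lemma 5.1(2), each followed by complementation, give a $2$-projector $\Omega$ for $\mathcal W_\ell$. This takes $O(\delta)$ applications and $O(n_\ell\delta^2)$ further operations. Each application of $\Omega$ costs $\tilde O(n_\ell r_\ell)$.

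Now $\Theta\Omega\Theta^{-1}$ is a $2\Gamma$-projector for $\Theta\mathcal W_\ell$. Refine it to accuracy $e^{-L}$ and multiply it by $\Xi$. The squared row norms determine every $L\tilde\tau_j$ to within $5\|\Xi\|^2e^{-L}$.

In each of the phases considered in Lemma 6.1, $\xi_j$ is independent of $\Xi$ and of its exact threshold. Since $\mathbb E\|\Xi\|^2\le2mL$, it lies this close to the threshold with probability $O(mLe^{-L})$. A union bound completes the proof. ∎

### 6.3. Total cost

**Theorem 6.3.** *Let $D^{(k)}$ and $\bar D^{(k)}$ satisfy (6.1) and be independent of the algorithm's random choices. Put*
$$\mathcal V=\sum_{k=2}^{N_I}\operatorname{dist}\bigl(\mathcal W(\bar D^{(k-1)}),\mathcal W(\bar D^{(k)})\bigr).$$
*With probability at least $1-p$, the following hold.*

1. *At every iteration, the eigenvalues of $P_M^{-1}K_F^{(k)}$ lie in $[1,2]$, and $P_M^{-1}$ can be applied in $\tilde O(mr)$ operations.*
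2. *The total cost of constructing the preconditioners is $\tilde O\bigl(mr(r+\mathcal V+N_I)\bigr)$.*

*Proof.* The first claim follows from Corollary 5.4 and Lemmas 6.1 and 6.2.

For the second, consider an iteration at which level $\ell$ continues its phase and makes $i$ insertions into $E_{\ell+1}$. Let $R$ and $R'$ be the old and new coordinate projectors. Write $\mathcal W=\bar{\mathcal W}_\ell^{(k-1)}$ and $\mathcal W'=\bar{\mathcal W}_\ell^{(k)}$.

Both $R\mathcal W$ and $R'\mathcal W$ have codimension $i$ in $R\mathcal W\oplus\operatorname{range}(R'-R)$, so their distance is at most $2i$. Lemma 5.2 gives
$$\operatorname{dist}(R'\mathcal W,R'\mathcal W')\le\theta\Gamma\operatorname{dist}(\mathcal W,\mathcal W').$$
Taking complements adds at most $\|R'-R\|_*=i$. Including the insertions themselves,
$$v_{\ell+1}^{(k)}\le\theta\Gamma v_\ell^{(k)}+4i.$$

Each phase of level $\ell$ makes at most $h_\ell/2$ insertions, and its beginning contributes $h_{\ell+1}\le h_\ell$ to $V_{\ell+1}$. By Lemma 6.1,
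$$V_{\ell+1}\le(\theta+3L^2)\Gamma V_\ell\le16L^3\beta^{3/2}V_\ell\le\beta^2V_\ell.$$
Since $V_0=h_0+\mathcal V$, equation (5.1) gives
$$n_\ell r_\ell V_\ell\le n_0r(\beta r+\mathcal V).$$

Level $\ell$ has $\tilde O(V_\ell/r_\ell)$ phases and processes $\tilde O(V_\ell)$ insertions. Its total cost is thus $\tilde O(n_\ell r_\ell(V_\ell+N_I))$. Summing over the levels proves the claim. ∎

### 6.4. Use within an interior point method

The independence hypothesis holds for the iterates of an IPM with exact Newton directions. With inexact directions, later iterates could depend on the random chain. We remove this dependence by the masking argument of [16].

To solve $K_Fz=f$, refine $\Omega$ to accuracy $\eta=e^{-L}$ and put $\Psi=I-\Omega^T$. Draw a standard Gaussian vector $g$, and define $z$ by
$$
w=\Psi^T\begin{bmatrix}D^{-1/2}f\\0\end{bmatrix},\qquad
\begin{bmatrix}D^{1/2}\\G^T\end{bmatrix}z=\Psi\bigl(w+\eta\|w\|g\bigr). \tag{6.3}
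$$
The right-hand side lies in $\mathcal W(D)^\perp$, so $z$ can be read from its first $m$ entries. The cost is $\tilde O(mr)$.

Let $z_*=K_F^{-1}f$. By (5.4), $z$ is Gaussian, with mean within $\eta^2\|z_*\|_{K_F}$ of $z_*$ in the $K_F$-norm. Its covariance is within a factor $(1+\eta^2)^2$ of $\eta^2\|z_*\|_{K_F}^2K_F^{-1}$. Its relative error in that norm is therefore $O(\sqrt{mL}\,e^{-L})$, except with probability $e^{-\Omega(L)}$.

By Pinsker's inequality, the law of $z$ is within $O(\eta+\sqrt m\,\eta^2)$ in total variation of
$$\mathcal N\bigl(z_*,\ \eta^2\|z_*\|_{K_F}^2K_F^{-1}\bigr),$$
which does not depend on the chain. A run with $O(N_I)$ solves can thus be coupled, except with probability $p$, to a run whose iterates are independent of the chain. Theorem 6.3 applies to the latter run.

**Corollary 6.4.** *Consider an IPM that takes at most $N_I$ iterations, with $O(1)$ solves (6.3) in each. Suppose that it maintains*
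$$D^{(k)}\approx_\theta D^{(k-1)}\qquad\text{and}\qquad D^{(k)}\approx_\theta D(\mu_k)$$
*for some nonincreasing sequence $\mu_k$. For each $\sigma\in\Sigma$, with probability at least $1-2p$, all of its solves and preconditioner updates together cost $\tilde O(mr(r+\mathcal V_\sigma+N_I))$. The average of this bound over $\Sigma$ is*
$$\tilde O\bigl(mr^2+N_I\,mr\bigr).$$

*Proof.* Take $\bar D^{(k)}=D(\mu_k)$ in Theorem 6.3. Since $\mu_k$ is monotone, $\mathcal V\le\mathcal V_\sigma$. Now apply Theorem 4.4. ∎

By Lemma 2.1, the second hypothesis holds for feasible iterates in the usual Euclidean neighborhood of the central path. The first then holds if each step retains a fixed fraction of every slack and multiplier. Using (4.1) in place of Theorem 4.4 gives $\mathcal V\le\sqrt{mr}\log(1/\epsilon)$, which is the worst-case entry of Table 1.

## 7. Conclusion

The diagonal matrix in an interior point method moves an unbounded distance, but the subspace that determines the preconditioned reduced system moves only $O(r)$ in the trace norm on average. The preconditioner $P_M$ pays for the movement of this subspace. Its factorization work over the whole run is therefore, on average and up to logarithmic factors, that of one dense factorization.

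These results are theoretical. They assume exact arithmetic and dense storage, the power of $L$ is large, and we have not tested the method numerically. It remains open whether a sparse or numerically stable version exists, and whether the bound extends to iterates in wide neighborhoods of the central path.

## References

1. I. Adler and N. Megiddo, *A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension*, J. ACM, 32 (1985).
2. X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018).
3. X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than Simplex*, arXiv:2206.08810.
4. H. Avron and C. Boutsidis, *Faster subset selection for matrices and applications*, SIAM J. Matrix Anal. Appl., 34 (2013).
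5. S. Bellavia, V. De Simone, D. di Serafino, and B. Morini, *Updating constraint preconditioners for KKT systems in quadratic programming via low-rank corrections*, SIAM J. Optim., 25 (2015).
6. J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song, *Solving tall dense linear programs in nearly linear time*, STOC, 2020.
7. S. Cipolla and J. Gondzio, *Proximal stabilized interior point methods for quadratic programming and low-frequency-updates preconditioning techniques*, arXiv:2205.01775.
8. M. B. Cohen, Y. T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, J. ACM, 68 (2021).
9. J.-P. Dedieu, G. Malajovich, and M. Shub, *On the curvature of the central path of linear programming theory*, Found. Comput. Math., 5 (2005).
10. J. A. De Loera, B. Sturmfels, and C. Vinzant, *The central curve in linear programming*, Found. Comput. Math., 12 (2012).
11. M. Dereziński and A. Sidford, *Approaching optimality for solving dense linear systems with low-rank structure*, arXiv:2507.11724.
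12. J. Duval, *On a result by Y. Groman and J. P. Solomon*, arXiv:1502.04929.
13. Y. Groman and J. P. Solomon, *A reverse isoperimetric inequality for J-holomorphic curves*, Geom. Funct. Anal., 24 (2014).
14. S. Karim and E. Solomonik, *Efficient preconditioners for interior point methods via a new Schur complement-based strategy*, arXiv:2104.12916.
15. N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984).
16. Y. T. Lee and A. Sidford, *Efficient inverse maintenance and faster algorithms for linear programming*, FOCS, 2015.
17. C. D. Meyer, *Generalized inversion of modified matrices*, SIAM J. Appl. Math., 24 (1973).
18. R. D. C. Monteiro and I. Adler, *Interior path following primal-dual algorithms. Part II: Convex quadratic programming*, Math. Program., 44 (1989).
19. D. A. Spielman and N. Srivastava, *Graph sparsification by effective resistances*, SIAM J. Comput., 40 (2011).
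20. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).
21. A. Varchenko, *Critical points of the product of powers of linear functions and families of bases of singular vectors*, Compositio Math., 97 (1995).
22. S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996).
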